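# Multi-Task Capacity of Finite-Window Policies for Connected POMDPs with Observed Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper we determine how many partially observable tasks can be served by one common policy. The tasks are $N$ arbitrary finite, connected POMDPs with $A\ge2$ actions and observed rewards in $[0,1]$. The policy is not told the task and sees only its last $W$ actions, observations and rewards. It is proved that one randomized stationary policy loses at most $\log_AN/W+12\sqrt{\kappa/W}+O(\log W/W)$ of the optimal long-run average reward in every task, where $\kappa$ measures the connectivity of the hidden states. Neither filter stability nor similarity of the tasks is assumed. The first term is exact: for $N=A^{RW}$ and unrestricted finite observation sets, the worst-case loss tends to $\min(R,1)$ as $W$ and then $\kappa$ tend to infinity. We also obtain one policy, with a polynomial window, that is nearly optimal for all POMDPs of given size and connectivity. Finally, a network of agents with ergodic, fully supported behavior policies can learn an $\varepsilon$-optimal common policy, using a number of samples per agent that is logarithmic in $N$, although exponential in $\kappa\varepsilon^{-2}\log(\kappa/\varepsilon)$.**

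## I. Introduction

Multi-task reinforcement learning seeks one policy that performs well in several environments. Stanković, Beko and Stanković [1] posed this problem for a network of agents, each attached to its own *partially observable Markov decision process* (POMDP). Their scheme treats rewards as a part of the observation, assumes ergodic hidden chains, and brings shared Q-function parameters to consensus. They prove weak convergence to the solutions of limit ODEs. The criterion is a proxy, and the reward earned by the resulting policy is not bounded. The common policies of [2] are evaluated empirically, while the guarantees in [3] concern a separate policy for each task.

A common policy needs memory, since tasks may require opposite actions after the same observation. The standard choice is a *window* of recent data. For one POMDP, quantitative guarantees for window policies have been obtained under filter stability [4], [5]. Nearly optimal finite-state controllers exist more generally [6], [7], but windows can fail without connectivity [7]. An unknown connected POMDP can be learned without resets if the memory is unrestricted [8].

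In this paper we ask how much reward must be lost when $N$ tasks share one policy with window $W$. Roughly speaking, the answer is that such a policy can serve $A^{\varepsilon W}$ arbitrary tasks with loss $\varepsilon$ and, in the worst case, no more. The contributions are:

a) a common policy for any $N$ connected tasks, with long-run loss at most $\log_AN/W$ plus terms that vanish as $W$ grows and do not depend on $N$ (Theorem 1);

b) a single finite-window policy that is nearly optimal for all POMDPs of given size and connectivity (Corollary 1);

c) a decentralized off-policy algorithm that learns a nearly optimal common policy under ergodic, fully supported behavior policies (Theorem 2);

d) a converse showing that the term $\log_AN/W$ is exact in the worst case, including its constant (Theorem 3).

To our knowledge, this trade-off has not been determined before. Several ingredients have precedents. Bandits with finite recall go back to [9]. Storing information in one's own actions appears in [10]–[12], and entropy limits on such storage or signaling in repeated games appear in [13], [14]. Our supervisor combines a randomized counter, as in [15], with a CUSUM test [16]. Expert selection in reactive environments with unrestricted memory is treated in [17]. We also use prefix synchronization [18] and ladder epochs [19].

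The specific difficulty here is that a stationary policy has no clock. It must locate its stored information among actions generated by exponentially many arbitrary policies, and it can afford only about one copy of that information per window.

## II. Problem Definition

### A. General Setting

Consider $N$ tasks with a common action set $\mathcal A=\{0,\dots,A-1\}$, $A\ge2$, and a common set $\mathcal X$ of $X<\infty$ *signals*. A signal $x=(y,R)$ consists of an observation and a reward $R\in[0,1]$. Task $i$ has a finite hidden state set $\mathcal S^i$. After the action $a_t$, the pair $(s_{t+1},x_{t+1})$ is drawn from $P^i(\cdot,\cdot|s_t,a_t)$. Up to scaling, this includes the model of [1] with finitely many reward values.

A *policy* draws $a_t$ given $(a_0,x_1,\dots,a_{t-1},x_t)$. Internal randomization adds no generality, since it can be replaced by the conditional laws of the actions. We shall repeatedly use the following fact: given the entire past, including the hidden states, the future is that of some policy started at $s_t$.

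A *$W$-window policy* draws $a_t$ from a fixed function of the last $W$ action-signal pairs, or of all pairs if $t<W$. It has no other memory.

A task is *connected* if the following holds.

(A1) There is an exploration policy that stops within $\tau$ steps and, from every initial state, stops in each state with probability at least $p>0$.

We call $\kappa=(\tau+1)/p$ an *access constant*. Notice that $|\mathcal S^i|\le1/p\le\kappa$. Assumption (A1) holds whenever the graph of possible state transitions is strongly connected: apply uniformly random actions for a random number of steps.

### B. Multi-Task Performance Criteria

Let $G_n=R_1+\dots+R_n$. For a given task, $U_n=\max_{s,\pi}E_s^\pi G_n$ is subadditive, so that

$$g=\lim_nU_n/n=\inf_nU_n/n$$

exists. No policy has a larger long-run average reward. Under (A1), Lemma 1 below shows that $g$ is the optimal average reward from every initial state. Define

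$$v_n=\max_\pi\min_sE_s^\pi G_n,\qquad \Delta(W)=\max_{0\le n\le W}(ng-v_n).\tag{1}$$

The *start-up cost* $\Delta$ is the price of an unknown initial state in a known task.

The *loss* of a policy $\pi$ in task $i$ is

$$\Lambda^i(\pi)=g^i-\min_s\liminf_{t\to\infty}\frac1tE_s^{i,\pi}G_t.\tag{2}$$

We shall bound all these losses simultaneously, and therefore every weighted average of them. For fixed $A$, let

$$\Lambda^*(N,W,\kappa)=\sup\ \inf_\pi\ \max_i\Lambda^i(\pi).\tag{3}$$

The infimum is over $W$-window policies. The supremum is over all finite signal sets and all $N$-tuples of tasks with access constants at most $\kappa$.

The letter $C$ denotes absolute constants, which may change from line to line.

## III. Start-Up Cost of a Single Task

In this section we bound $\Delta$ under (A1) alone. The observed rewards take the place of filter stability: the controller tries to reach a favorable state, and tries again as soon as the rewards fall behind.

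*Lemma 1:* Let (A1) hold. For each $\varepsilon\in(0,1]$ there is a policy such that, for all $s$ and $\lambda\ge0$,

$$P_s\{G_t<(g-\varepsilon)t-\kappa-\lambda\text{ for some }t\}\le e^{-\varepsilon\lambda/(33\kappa)}.\tag{4}$$

Moreover, $\Delta(W)\le12\sqrt{\kappa W}$.

*Proof:* Fix $\rho\in[0,1]$, $b>0$ and an integer $m\ge1$, and put $Z_t=G_t-\rho t$. A *climb* occurs if, for some $u\le m$, we have $Z_1,\dots,Z_u>0$ and $Z_u\ge b$. Let $\chi$ be the largest probability of a climb over all initial states and policies.

a) *Counting climbs.* Suppose that $Z$ first reaches $2b$ at a time $T\le m$. For $l=0,\dots,\lfloor b\rfloor$, let $t_l$ be the last time before $T$ with $Z_{t_l}\le l$. The increments of $Z$ are at most one, so $Z_{t_l}\in(l-1,l]$, and these times are distinct. The increments following each $t_l$ form a climb. Each fixed time starts a climb with probability at most $\chi$. Hence, for every state and policy,

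$$b\,P\{Z_m\ge2b\}\le m\chi.\tag{5}$$

b) *Repeated trials.* Suppose that $\chi\ge2\kappa/b$, and let $(s^*,\pi^*)$ attain $\chi$. A *trial* first runs the exploration policy. It then runs $\pi^*$ until the change of $Z$ since the start of $\pi^*$ is at least $b$ (a success), or is nonpositive, or $m$ steps have passed.

Whatever the past, a trial succeeds with probability at least $p\chi\ge2(\tau+1)/b$. The change $Y$ of $Z$ over the whole trial is at least $b\mathbf 1\{\text{success}\}-(\tau+1)$. Therefore

$$E\{e^{-Y/b}|\text{past}\}\le e^{(\tau+1)/b}\Big(1-2(1-e^{-1})\frac{\tau+1}b\Big)\le1.$$

Under repeated trials, $e^{-Z/b}$ is thus a supermartingale along the trial ends. Within a trial, $Z$ stays above its initial value minus $\tau+1$. The maximal inequality gives

$$P_s\{\inf_tZ_t<-\kappa-\lambda\}\le e^{-\lambda/b}.\tag{6}$$

In particular, $E_sG_t\ge\rho t-\kappa-b$ for all $t$, so that $\rho\le g$.

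c) *Upper deviations.* By b), $\chi<2\kappa/b$ whenever $\rho>g$. Use (5) with $b=z/2$ and let $\rho\downarrow g$. For every state and policy we obtain

$$P\{G_m-gm>z\}\le8\kappa m/z^2,$$

which is also trivially true if $g=1$. Integration gives $E(G_m-gm)^+\le6\sqrt{\kappa m}$.

d) *Conclusion.* If $\varepsilon>g$, any policy satisfies (4). Otherwise take

$$\rho=g-\varepsilon,\quad m=\lceil256\kappa/\varepsilon^2\rceil,\quad b=2\sqrt{\kappa m}\le33\kappa/\varepsilon.$$

Choose a state and a policy attaining $U_m\ge gm$. By c), $E(G_m-gm)^-\le6\sqrt{\kappa m}$. Thus $G_m-gm\ge-12\sqrt{\kappa m}$ with probability at least $1/2$. On this event $Z_m\ge2b$, because $\varepsilon m\ge16\sqrt{\kappa m}$. Now (5) gives $\chi\ge b/(2m)=2\kappa/b$, and (6) gives (4).

Integrating (4), we get $\Delta(W)\le\varepsilon W+34\kappa/\varepsilon$. Take $\varepsilon=\sqrt{34\kappa/W}$ if $W\ge34\kappa$, and use $\Delta(W)\le W$ otherwise. ■

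## IV. Algorithm

The common policy is assembled from $N$ local policies $\pi_1,\dots,\pi_N$ of duration $n$. Time is divided into *cycles* of length $c$. Each cycle consists of a *header*, whose actions record the state of a supervisor, and a *block* of $n$ steps, in which one local policy is run afresh.

### A. Algorithm Derivation

For $W\ge2$, put

$$K=W\lceil\ln(8NW^4)\rceil,\qquad\theta=\frac1{4NW},\qquad\eta=\frac1{8KNW^3}.\tag{7}$$

Since $e^{2z}\ge ze^z$, taking $z=K/W$ shows that $e^{-2K/W}\le\eta$.

The *supervisor* holds an index $j\in\{1,\dots,N\}$, a target level $\rho\in\{0,1/W,\dots,1\}$ and a counter $d\in\{0,\dots,K-1\}$. Initially $j$ is uniform, $\rho=1$ and $d=0$. In each block it runs $\pi_j$. Let $Y\in[0,1]$ be the reward of the block divided by $c$. The supervisor draws $\zeta\in\{-1,1\}$ with mean $\rho-Y$ and makes one of the following updates.

1) *Restart.* With probability $\eta$, independently of the past, it sets $\rho=1$ and $d=0$, and draws $j$ uniformly.

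2) *Continuation.* If there is no restart and $d+\zeta<K$, it replaces $d$ by $\max(d+\zeta,0)$.

3) *Alarm.* Otherwise it sets $d=0$ and draws $j$ uniformly. Independently, with probability $\theta$, it lowers $\rho$ by $1/W$, unless $\rho=0$.

We next define the header. Let

$$r=\lceil\log_2(2W)\rceil,\qquad L_0=r+1+2\lceil\log_A(2K(W+1))\rceil.$$

For $1\le L\le W$, let $\mathcal V$ be the set of action words of length $L$ that end in $0$ and do not contain $r$ consecutive ones. By a union bound,

$$|\mathcal V|\ge A^{L-1}(1-LA^{-r})\ge A^{L-1}/2.\tag{8}$$

A *code* is a set $\mathcal C=\{w_1,\dots,w_N\}\subset\mathcal V$ of distinct words. The header has three parts:

- the word $1^r0$;
- a control field listing the base-$A$ digits of $(\rho,d,\text{flag})$, each followed by $0$, where the flag tells whether $j$ has just been drawn;
- the codeword $w_j$.

The first two parts have total length $L_0$, so $c=L_0+L+n$.

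A local policy is *guarded* if its $n$ actions never contain a codeword as a consecutive subword, whatever the signals. Any policy can be guarded: whenever its action would complete a codeword within the block, play $1$ instead. This works because all codewords end in $0$.

### B. Window Model

*Lemma 2:* Let the local policies be guarded, and let $n+L+2L_0\le W$. Then one $W$-window policy generates the same law of states, actions and signals as the above controller, in every POMDP.

*Proof:* Call a word a *pattern* if it has length $L_0+L$, begins with $1^r0$, ends with a codeword, and contains $1^r$ only at its beginning. Every header is a pattern.

No other patterns occur in the action sequence. Indeed, a header ends in $0$, so $1^r$ cannot start at a noninitial position of a header. A pattern cannot lie inside a block, because the block contains no codeword. Finally, suppose that a pattern starts in a block and reaches the next header. Since it ends in $0$, it contains the whole initial $1^r$ of that header, at a noninitial position. This is a contradiction.

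Write $t=kc+\varphi$ with $0\le\varphi<c$. We show that the window determines $\varphi$. This is clear if $t<W$, or if the window contains a pattern. Otherwise the current header is incomplete, and the previous header has partly left the window. As $W\ge c+L_0$, this implies $L_0<\varphi<L_0+L$. The latest occurrence of $1^r$ then marks the start of the current cycle.

It remains to generate the action.

- If $\varphi<L_0$, the window contains the entire previous cycle, if there is one. This determines the law of the first $L_0$ header symbols. Draw the next symbol from its conditional law given those already written.
- If $L_0\le\varphi<L_0+L$, read the flag. If $j$ was kept, copy the action taken $c$ steps earlier. Otherwise draw the next symbol of a uniform codeword, conditionally on the prefix already written.
- If $\varphi\ge L_0+L$, read $w_j$ and apply $\pi_j$ to the history of the current block.

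The POMDP is affected only by actions already taken. Drawing the header symbol by symbol is therefore equivalent to drawing it in advance. ■

The copying rule in the second case allows the old codeword to leave the window while the new one is being written. This is what will give the constant one in front of $\log_AN/W$.

## V. Performance Analysis

### A. Supervisor and Code

The first lemma requires nothing of the local policies that do not fit the task at hand.

*Lemma 3:* Apply the policy of Lemma 2 to any POMDP. Suppose that, for some $i$, we have $E_s^{\pi_i}G_n\ge cu$ for all states $s$. Then, for all $s$ and $t$,

$$E_sG_t\ge t(u-4/W)-13KNW^3.\tag{9}$$

*Proof:* We may assume that $u>4/W$. Let $\rho^*$ be the largest level not exceeding $u-1/W$, so that $\rho^*>u-2/W>0$. A cycle is *low* if its level is below $\rho^*$, and *high* otherwise. A *run* consists of the cycles between two successive draws of $j$. It is *good* if $j=i$ and $\rho=\rho^*$. Consider the first $T$ cycles and the updates following them. The expected number of restarts is $\eta T$.

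a) *High cycles.* Between restarts, the level is lowered at most $W$ times. Each alarm at a high level lowers it with probability $\theta$. The expected number of such alarms is therefore at most $W(1+\eta T)/\theta$. The expected number of high runs is then at most

$$(1+\eta T)(1+W/\theta)\le8NW^2(1+\eta T).$$

Over any initial part of a run, $\sum\zeta_k\le K$. Since $\zeta_k$ has conditional mean $\rho_k-Y_k$,

$$E\sum_{k\text{ high}}(\rho^*-Y_k)\le E\sum_{k\text{ high}}\zeta_k\le8KNW^2+\frac TW.\tag{10}$$

b) *Alarms in good runs.* In a good run, the mean of $\zeta_k$ given the past at the start of the block is at most $-1/W$. By Hoeffding's lemma, $\exp(\frac2W\sum\zeta_k)$ is a supermartingale when the sum starts at any cycle of the run and stops at the end of the run. An alarm requires the sum, started at the last cycle with $d=0$, to reach $K$. A union bound over the starting cycles shows that good runs produce at most $Te^{-2K/W}\le\eta T$ alarms in expectation.

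A good run ends by an alarm, ends by a restart, or is still in progress. The expected number of good runs is thus at most $1+2\eta T$.

c) *Low cycles.* An alarm at level $\rho^*$ starts a good run with probability $(1-\theta)/N\ge1/(2N)$. By b), the expected number of these alarms is at most $2N(1+2\eta T)$. Each of them lowers the level with probability $\theta$. Only this can start a sequence of low cycles, and the mean length of such a sequence is $1/\eta$. The expected number of low cycles is therefore at most

$$\frac{2N\theta}\eta(1+2\eta T)=4KNW^2+\frac TW.\tag{11}$$

In a low cycle $\rho^*-Y_k\le1$. Adding (10) and (11), we obtain

$$E\sum_{k\le T}Y_k\ge T(u-4/W)-12KNW^2.$$

Take $T=\lfloor t/c\rfloor$ and multiply by $c\le W$ to get (9). ■

Guarding may damage a local policy. The next lemma provides a code of nearly full rate that all local policies rarely meet in their own tasks.

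*Lemma 4:* Let $\mu_1,\dots,\mu_J$, $J\ge N$, be measures on $\mathcal V$, each of total mass at most $W$. If $|\mathcal V|\ge3JW^2(2+\ln J)$, then there is a code $\mathcal C$ with $\mu_l(\mathcal C)\le1/W$ for all $l$.

*Proof:* Put $\Gamma=W(2+\ln J)$. Delete every word $w$ with $\mu_l(w)>1/\Gamma$ for some $l$. At most $JW\Gamma$ words are deleted, so at least $2JW\Gamma$ remain. Form $N$ disjoint groups of $\lceil W\Gamma\rceil$ remaining words, and choose one word from each group, uniformly and independently.

Then $E\mu_l(\mathcal C)\le1/\Gamma$. Using $e^z\le1+(e-1)z$ on $[0,1]$ and independence, we get $Ee^{\Gamma\mu_l(\mathcal C)}\le e^{e-1}$. Consequently,

$$P\{\mu_l(\mathcal C)>1/W\}\le e^{e-1-\Gamma/W}<1/J.$$

A union bound completes the proof. ■

### B. Main Result

*Theorem 1:* Consider any $N$ tasks, and let $J=\sum_i|\mathcal S^i|$. For every $W\ge2$ there is one $W$-window policy $\pi$ such that, for all $i$, $s$ and $t$,

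$$E_s^{i,\pi}G_t\ge t\Big(g^i-\frac{\log_AJ+\Delta^i(W)+C\ln W}W\Big)-CNW^4\ln(NW).\tag{12}$$

If all tasks satisfy (A1) with access constants at most $\kappa$, then

$$\Lambda^i(\pi)\le\frac{\log_AN}W+12\sqrt{\frac\kappa W}+\frac{C\ln W}W,\qquad i=1,\dots,N.\tag{13}$$

*Proof:* We may assume that $\log_AJ\le W$, since otherwise (12) is trivial. Put

$$L=1+\lceil\log_A(6JW^2(2+\ln J))\rceil,\qquad n=W-L-2L_0.$$

We have $\ln N\le\ln J\le W\ln A$ and $\log_A\ln A\le1$. It follows that

$$W-n\le\log_AJ+C\ln W.\tag{14}$$

If $n<1$, then (12) is again trivial.

Otherwise, let $\sigma_i$ attain $v_n^i$ in (1). For $s\in\mathcal S^i$ and $w\in\mathcal V$, let $\mu_{i,s}(w)$ be the probability that $w$ occurs among the $n$ actions of $\sigma_i$ in task $i$ started at $s$. A word of length $n$ has at most $n$ subwords of length $L$, so each of these $J$ measures has mass at most $W$. By (8) and Lemma 4, there is a code with $\mu_{i,s}(\mathcal C)\le1/W$ for all $(i,s)$.

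Let $\pi_i$ be the guarded version of $\sigma_i$. In task $i$, the two policies can be coupled so that they differ with probability at most $1/W$. Therefore

$$\min_sE_s^{i,\pi_i}G_n\ge v_n^i-1\ge ng^i-\Delta^i(W)-1.\tag{15}$$

Apply Lemmas 2 and 3. Since $c\le W$, we may take $u$ to be the right side of (15) divided by $W$. Together with (14) and $g^i\le1$, this gives (12).

For (13) we may assume that $\kappa\le W$. Then $J\le NW$, and Lemma 1 applies. ■

The dependence on $N$ is weak enough to cover a continuum of tasks.

*Corollary 1:* Fix $\mathcal A$, $\mathcal X$, $S$ and $W\ge2$. There is one $W$-window policy whose loss, in every connected POMDP with at most $S$ hidden states, is at most

$$12\sqrt{\frac\kappa W}+\frac{CS^2AX\ln(SXW)}W,\tag{16}$$

where $\kappa$ is an access constant of that POMDP. The policy does not depend on $\kappa$.

*Proof:* Take as tasks all POMDPs with at most $S$ states whose probabilities are multiples of $1/M$, where $M=SXW^2$. For this list, $J\le S^2(M+1)^{S^2AX}$. Construct the policy of Theorem 1. In the trivial cases of that construction, (16) is also trivial.

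Every POMDP with at most $S$ states is within total variation $W^{-2}$ of some listed task $i$, at each state-action pair. By coupling, the expected $n$-step rewards of any policy in the two models differ by at most one. By the first inequality in (15), $\pi_i$ earns at least $v_n-3$ from every state of the given POMDP, where $v_n$ refers to that POMDP. Lemmas 1 and 3 and inequality (14) now give (16). ■

Taking $S=\lfloor W^{1/5}\rfloor$ gives a sequence of policies that depend only on $\mathcal A$, $\mathcal X$ and $W$. In each fixed connected finite POMDP on these sets, their loss is at most $(12\sqrt\kappa+o(1))/\sqrt W$.

*Remark 1:* The last term in (12) is nearly linear in $N$, so the transient in Corollary 1 can be exponential in the model size. A transient of order $N$ cannot be avoided. If rewards begin only after one of $N$ secret action words of equal length is played, then, in some task, the first $N/2$ steps earn nothing with probability at least $1/2$. No computational efficiency is claimed for the constructions.

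### C. Decentralized Learning

Suppose now that the models are unknown. As in [1], agent $i$ observes a single trajectory of task $i$ under its own known behavior policy $\pi_b^i(a|y)$.

(A2) We have $\pi_b^i(a|y)\ge\pi_{\min}>0$. From any state and any last signal, $\tau$ steps of $\pi_b^i$ lead to each state with probability at least $p$. The agents know $N$, $\pi_{\min}$ and $\kappa=(\tau+1)/p$.

(A3) The agents communicate over a strongly connected digraph.

Assumption (A2) implies (A1). For fully supported behavior policies, suitable $\tau$ and $p$ exist under the irreducibility and aperiodicity assumed in [1].

Given $\varepsilon,\delta\in(0,1/2]$, put

$$h=\lceil C_1\kappa\varepsilon^{-2}\ln(\kappa/\varepsilon)\rceil,\qquad W=\lceil C_2(h+\varepsilon^{-1}\ln(N/\delta))\rceil,$$

with sufficiently large absolute constants $C_1$ and $C_2$. The algorithm has a local part and a network part.

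In the *local part*, each agent divides its trajectory into rounds of $2h$ steps. Let $z_k\in(\mathcal A\times\mathcal X)^h$ be the second half of round $k$. Let $\omega_k$ be the reciprocal of the product of the behavior probabilities of its actions. Starting from $\vartheta_0=0$, the agent updates

$$\vartheta_k(z)=\vartheta_{k-1}(z)+\tfrac1k\big[\omega_k\mathbf 1\{z_k=z\}-\vartheta_{k-1}(z)\big].\tag{17}$$

After the last round it computes, for each integer $v\in[0,h]$, a Q-function by the backward recursion

$$V(z)=\vartheta_k(z)\mathbf 1\{G_h(z)<v\},\quad Q(u,a)=\sum_xV(uax),\quad V(u)=\min_aQ(u,a).\tag{18}$$

Here $u$ ranges over the histories shorter than $h$. The agent selects the largest $v$ with $V(\emptyset)\le2h^{-2}$, which exists because $v=0$ qualifies. It keeps the corresponding greedy policy.

In the *network part*, agent 1 draws $N$ distinct codewords uniformly from $\mathcal V$, with $L=1+\lceil\log_A(4N^2\kappa W^2/\delta)\rceil$. The code and the greedy policies are forwarded for $N-1$ communication rounds. No trajectories are sent. Let $n$ be the largest multiple of $h$ with $n+L+2L_0\le W$. Every agent repeats each greedy policy $n/h$ times, guards the result, and forms the policy of Lemma 2.

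*Theorem 2:* Let (A2) and (A3) hold, and let the number of local rounds satisfy

$$k\ge h^4(AX/\pi_{\min})^{2h}\ln\big(4N(AX)^h/\delta\big).$$

Then all agents obtain the same $W$-window policy. With probability at least $1-\delta$, its loss is at most $\varepsilon$ in every task.

*Proof:* Agreement follows from (A3).

Fix a task, and let $P_s(z)$ be the probability of the signals in $z$ when its actions are applied from $s$. Given the earlier rounds, the mean of $\omega_l\mathbf 1\{z_l=z\}$ is $\sum_s\nu_l(s)P_s(z)$, where $\nu_l$ is the conditional law of the state in the middle of round $l$. As $h\ge\kappa$, (A2) gives $\nu_l(s)\ge p\ge1/h$. Let $\nu$ be the average of $\nu_1,\dots,\nu_k$. Since $\omega_l\le\pi_{\min}^{-h}$, the Azuma–Hoeffding inequality and a union bound give

$$\sum_z\Big|\vartheta_k(z)-\sum_s\nu(s)P_s(z)\Big|\le h^{-2}\tag{19}$$

for all agents, with probability at least $1-\delta/2$.

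Apply (4) with accuracy $\varepsilon'=\sqrt{68\kappa\ln h/h}$ and $\lambda=66\kappa\ln h/\varepsilon'$. Some policy then has

$$P_\nu\{G_h<hg-17\sqrt{\kappa h\ln h}\}\le h^{-2},$$

and it can be chosen deterministic. Recursion (18) minimizes the estimate of $P_\nu\{G_h<v\}$ over deterministic policies. By (19), the selected threshold satisfies $v\ge hg-17\sqrt{\kappa h\ln h}-1$, and the selected policy has $P_\nu\{G_h<v\}\le3h^{-2}$.

It follows that $P_s\{G_h<v\}\le3/h$ for every $s$. For large $C_1$, therefore,

$$E_sG_h\ge v-3\ge h(g-\varepsilon/2).$$

Define $\mu_{i,s}$ for the repeated policies as in the proof of Theorem 1. Over the random code, $E\mu_{i,s}(\mathcal C)\le NW/|\mathcal V|$. There are at most $N\kappa$ pairs $(i,s)$. By (8) and Markov's inequality, all these measures are at most $1/W$ with probability at least $1-\delta/2$. Each guarded policy then earns at least $n(g^i-\varepsilon/2)-1$ in its own task. Lemma 3 bounds the loss by

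$$\frac\varepsilon2+\frac{L+L_0+1}c+\frac4W.$$

Finally, $L+2L_0\le C\ln(NW/\delta)$. For large $C_2$ we have $c\ge W/2$, and the last two terms sum to at most $\varepsilon/2$. ■

## VI. Example: Optimality of the Bounds

In this section we construct tasks showing that Theorem 1 cannot be improved in its dependence on $N$. Each task has an optimal policy with window one, so the whole difficulty comes from sharing.

*Theorem 3:* Fix $A\ge2$.

a) *Capacity.* For every $R>0$,

$$\lim_{\kappa\to\infty}\liminf_{W\to\infty}\Lambda^*(\lceil A^{RW}\rceil,W,\kappa)=\min(R,1),$$

and the same holds with $\limsup$ in place of $\liminf$.

b) *Finite windows.* Let $0<\varepsilon\le1/16$, let $D\ge\max(16,\log_2(1/\varepsilon))$ be an integer, and let $N=2^m$ with $m\ge1$. There are $N$ connected tasks, each with $D+3$ states and start-up cost at most $D$, for which a common policy with loss at most $\varepsilon$ requires

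$$W\ge\frac{D+\log_AN}{628\,\varepsilon}.\tag{20}$$

By (12), a window of this order suffices for any $N$ tasks with these bounds on the number of states and the start-up cost.

Both lower bounds remain valid if the policy is also given the current time.

*Proof:* The states are *home*, two *test* states $T_0$ and $T_1$, and a chain of $D$ *penalty* states that leads back home regardless of the actions. Steps taken from penalty states have reward zero, and all others have reward one.

At home, action $0$ leads to a uniformly chosen test state with probability $q\in(0,1)$, and otherwise stays at home. At $T_b$, action $b$ leads home. Every other action at home or at a test state enters the penalty chain.

The tasks are indexed by $f\in\{0,1\}^m$. The observation names the new state, except on entering $T_b$. It is then $(l,b\oplus f_l)$, with $l$ uniform in $\{1,\dots,m\}$.

A controller that knows $f$ decodes $b$ from the last observation. Hence $g=1$ and $\Delta\le D$. Under uniform actions the hidden chain is irreducible and aperiodic, and it does not depend on $f$ or $m$. The access constant therefore depends only on $D$, $q$ and $A$.

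Fix a window policy with loss at most $\Lambda$ in all tasks. Draw $f$ uniformly and start at home. We generate the tests from i.i.d. variables $\xi_t$, independent of $f$. Each $\xi_t$ consists of a Bernoulli($q$) trigger, a uniform index $l$ and a uniform displayed bit $y$. The hidden bit is then $b=y\oplus f_l$.

By *frequency* we mean probability averaged over $t<T$, omitting terms that vanish as $T\to\infty$. Penalty states have frequency at most $\Lambda$, entries into the penalty chain at most $\Lambda/D$, and states other than home at most $\Lambda+q$.

*Counting windows.* Fix $\beta\in(0,1]$ and $\alpha\in(0,1/2)$. Call a time $t\ge W$ *sparse* if $s_t$ is home and at most $\beta W$ of the states $s_{t-W},\dots,s_{t-1}$ are not home.

Given $(\xi_u)$, the window at a sparse time is determined by:

- the state $s_{t-W}$, with the two test states identified;
- the times and actions of the penalty entries, of which there are at most $\beta W/D$;
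- the at most $\beta W$ actions taken away from home.

Using $\sum_{k\le z}\binom Wk\le(eW/z)^z$, we see that the window belongs to a set that does not depend on $f$ and has size at most

$$M=(D+2)A^{\beta W}(eAD/\beta)^{\beta W/D}.\tag{21}$$

For a window $w$ at a home time $t$, let $e_t(f,w)$ be the probability of a wrong answer, given that a test follows. It has the form $\frac1m\sum_le_l(f_l)$, where $e_l(0),e_l(1)\in[0,1]$ and $e_l(0)+e_l(1)\ge1$. For fixed $w$, the Chernoff–Hoeffding bound gives

$$P\{e_t(f,w)\le\alpha\}\le2^{-m(1-H(\alpha))},$$

where $H$ is the binary entropy in bits. By a union bound, sparse times with $e_t\le\alpha$ have frequency at most $M2^{-m(1-H(\alpha))}$.

A sparse time with $e_t>\alpha$ leads to a penalty, directly or through the next test, with conditional probability at least $q\alpha$. Different home times lead in this way to different entries. Such times therefore have frequency at most $\Lambda/(Dq\alpha)$.

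*Covering the remaining times.* Select the last home time $t\in[W,T)$ that is not sparse, and remove the interval $[t-W,t]$. Repeat to the left of this interval. The intervals obtained are disjoint, and each contains more than $\beta W$ times away from home. Since $\beta\le1$, the times that are covered or away from home have frequency at most $(1+1/W)(\Lambda+q)/\beta$.

All times $t\ge W$ have now been counted, so

$$1\le M2^{-m(1-H(\alpha))}+\frac\Lambda{Dq\alpha}+\Big(1+\frac1W\Big)\frac{\Lambda+q}\beta.\tag{22}$$

*Part a).* The upper bound follows from (13), for every fixed $\kappa$.

For the lower bound, take $0<\beta<\min(R,1)$ and $m=\lfloor RW\log_2A\rfloor$, repeating tasks if necessary. Choose $\alpha$ with $\beta<R(1-H(\alpha))$, and put $q=D^{-1/2}$. For all large $D$,

$$\beta\Big(1+\frac{\log_A(eAD/\beta)}D\Big)<R(1-H(\alpha)).$$

The first term in (22) then vanishes as $W\to\infty$. As we may take $\Lambda\le1$, it follows that

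$$\liminf_{W\to\infty}\Lambda^*(\lceil A^{RW}\rceil,W,\kappa)\ge\beta\Big(1-\frac1{\alpha\sqrt D}\Big)-\frac1{\sqrt D}$$

for all $\kappa$ above a constant that depends only on $D$ and $A$. Let $D\to\infty$, and then $\beta\uparrow\min(R,1)$.

*Part b).* Take $\Lambda=\varepsilon$ and $q=16\varepsilon/D\le\varepsilon$. Let $F$ be the frequency of the event that $s_{t-W},\dots,s_t$ are not all home. Departures from home have frequency at most $q+\varepsilon/D$, so

$$F\le2\varepsilon+17\varepsilon W/D.$$

Outside this event the window equals one fixed word $w^\circ$, and the average of $e_t(f,w^\circ)$ over $f$ is at least $1/2$. Counting penalty entries gives $\varepsilon/D\ge q(1/2-F)$, that is, $F\ge7/16$. Hence

$$D\le55\varepsilon W.\tag{23}$$

Next use (22) with $\alpha=1/4$ and $\beta=16\varepsilon$. Each of its last two terms is at most $1/4$, so the first is at least $1/2$. We have $1-H(1/4)>0.18$. The assumption on $D$ gives $1+\log_2(D+2)\le D$ and $\log_2(eAD/\beta)\le2D\log_2A$. By (21) and (23),

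$$0.18\,m\le D+48\varepsilon W\log_2A\le103\,\varepsilon W\log_2A.$$

Thus $\log_AN\le573\varepsilon W$. Adding (23) gives (20). ■
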